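\documentclass[10pt]{article}

\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amsthm, amssymb, mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage{xspace}
\usepackage[a4paper]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\renewcommand\epsilon{\varepsilon}
\newcommand\NC{\textbf{(NC)}\xspace}
\newcommand\R{\mathbb{R}}
\newcommand\Z{\mathbb{Z}}
\newcommand\F{\mathbb{F}}
\newcommand\cR{\mathcal{R}}
\newcommand\cM{\mathcal{M}}
\newcommand\cE{\mathcal{E}}
\newcommand\cL{\mathcal{L}}
\newcommand\cK{\mathcal{K}}
\newcommand\cB{\mathcal{B}}
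\newcommand\Id{\mathrm{Id}}
\newcommand\Tinf{T_{\mathrm{inf}}}
\newcommand\inn{\mathrm{in}}
\newcommand\out{\mathrm{out}}
\newcommand\one{\mathbf{1}}
\newcommand\ov[1]{\overline{#1}}
\newcommand\ens[1]{\left\{#1\right\}}
\newcommand\abs[1]{\left|#1\right|}
\newcommand\norm[1]{\left\|#1\right\|}
\newcommand\st{\ \middle|\ }
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\hi}{hi}
\DeclareMathOperator{\lo}{lo}
\DeclareMathOperator{\GL}{GL}

\title{Minimal null control time of 1D first-order linear hyperbolic systems with piecewise analytic coefficients and arbitrary boundary coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider one-dimensional first-order linear hyperbolic systems with piecewise analytic coefficients and continuous nonzero speeds, any two of which are identical or nowhere equal.
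We find the minimal null control time whenever it is finite, for any boundary coupling and any number of boundary controls.
In the usual one-sided problem this time is always finite, so every row rank deficient boundary coupling matrix is covered.
The formula involves a real-valued index of a matrix of delays, which is obtained from the system by finitely many row operations.
It implies that, with $q$ controls, one of the first $q$ multiples of the minimal time is an integer combination of the times that the characteristics take to cross the intervals of analyticity.
\end{abstract}

\noindent\textbf{Keywords.} Hyperbolic systems; Minimal control time; Null controllability; Partial indices

\vspace{0.2cm}
\noindent\textbf{2020 Mathematics Subject Classification.} 35L40; 93B05; 47A68

\tableofcontents

\section{Introduction and main results}

\subsection{Problem description}

\paragraph{General framework.}

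This article deals with the boundary control system
\begin{equation}\label{syst}
\begin{dcases}
\partial_t y(t,x)+\Lambda(x)\partial_x y(t,x)=M(x)y(t,x), \\
y_{\inn}(t)=Ky_{\out}(t)+Bu(t), \\
y(0,x)=y^0(x),
\end{dcases}
\quad (t,x)\in(0,T)\times(0,1).
\end{equation}
The state $y$ takes its values in $\R^n$, and $\Lambda=\diag(\lambda_1,\ldots,\lambda_n)$.
Two assumptions are in force throughout.

\begin{enumerate}[label=\textbf{(H\arabic*)}]
\item\label{H1}
The speeds are Lipschitz continuous on $[0,1]$, with $\lambda_1\leq\cdots\leq\lambda_m<0<\lambda_{m+1}\leq\cdots\leq\lambda_{m+p}$ and $m+p=n$.
Two speeds that agree at one point agree everywhere.

\item\label{H2}
The interval $[0,1]$ is divided into finitely many closed intervals, called \emph{layers}.
Inside each layer, $\Lambda$ and $M$ coincide with functions that are real analytic in a neighborhood of that layer.
\end{enumerate}

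Constant, analytic and piecewise constant internal couplings $M$ are all allowed.
Writing $y_-$ for the first $m$ components of $y$ and $y_+$ for the last $p$, the incoming and outgoing traces are
$$
y_{\inn}(t)=\begin{pmatrix} y_-(t,1) \\ y_+(t,0)\end{pmatrix},
\qquad
y_{\out}(t)=\begin{pmatrix} y_-(t,0) \\ y_+(t,1)\end{pmatrix}.
$$
The matrix $K\in\R^{n\times n}$ is arbitrary.
There are $q\geq1$ controls and, after discarding redundant ones, $B\in\R^{n\times q}$ has rank $q$.
We set $r=n-q$.
Systems on networks can also be written with boundary conditions of this form (see \cite{BC16}).

The most studied case is the \emph{one-sided problem}, in which $m,p\geq1$, the speeds are distinct, $q=m$ and
\begin{equation}\label{one sided}
y_-(t,1)=u(t),\qquad y_+(t,0)=Qy_-(t,0),\qquad Q\in\R^{p\times m}.
\end{equation}

\paragraph{Control problems.}

Given $y^0\in L^2(0,1)^n$ and $u\in L^2(0,T)^q$, system \eqref{syst} has exactly one solution along the characteristics in $C^0([0,T];L^2(0,1)^n)\cap C^0([0,1];L^2(0,T)^n)$.

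\begin{definition}
System \eqref{syst} is null controllable, or \NC, in time $T>0$ when each $y^0\in L^2(0,1)^n$ can be driven to $y(T,\cdot)=0$ by some $u\in L^2(0,T)^q$.
The infimum of these times is denoted by $\Tinf\in[0,+\infty]$.
\end{definition}

The $k$-th characteristic crosses an interval $I$ in the time
$$
T_k^I=\int_I\frac{d\xi}{\abs{\lambda_k(\xi)}}.
$$
We write $T_k=T_k^{(0,1)}$ and we introduce the group of travel times
$$
\Gamma=\text{the subgroup of $\R$ generated by the $T_k^I$, where $1\leq k\leq n$ and $I$ is a layer.}
$$

\subsection{Literature}

For the one-sided problem, Russell \cite{Rus78} proved that $\Tinf\leq T_m+T_{m+1}$ and raised the question of the exact value.
Weck \cite{Wec82} answered it for $M=0$.
When $M\neq0$, the main results are the following (see the survey \cite{HO26b}).

\begin{itemize}
\item
Coron and Nguyen \cite{CN19,CN21} lowered Russell's bound under a condition on the leading principal minors of $Q$.

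\item
Hu and Olive found $\Tinf$ when $\rank Q=p$ in \cite{HO21a}, and treated $m=1$ in \cite{HO21b}.
In \cite{HO22} they found its extreme values as $M$ varies.
In particular, $\Tinf\geq T_{m+1}$ always holds.

\item
The same authors studied constant coefficients with one negative or one positive speed in \cite{HO26a}.
In \cite{HO25} they gave a method for smooth coefficients.
It applies when finitely many differentiations at $x=0$ raise the rank of the boundary coupling to its largest possible value.

\item
Hu, Olive and Xin \cite{HOX26} obtained $\Tinf$ for every bounded $M$ when $2\leq m\leq p$ and the leading $(m-1)\times(m-1)$ block of $Q$ is invertible.
\end{itemize}

For general $K$ and $B$, without coupling inside the domain, criteria for approximate and exact controllability are given in \cite{CFMS23b}.
They build on results for difference equations \cite{CFMS23a}, which include an upper bound on the control time.

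Our starting point is \cite{HOX26}.
The assumption made there splits the system into an exactly controllable part and a degenerate part with a \emph{single} control.
The time needed by the degenerate part is then read from intervals on which certain coupling terms vanish.
We ask what replaces these intervals when the degenerate part has \emph{several} controls.
A coupling that is switched on and off in space produces several delayed copies of each control, and the copies of one control can cancel those of another.
We show that, under \ref{H1} and \ref{H2}, all such cancellations are described by one matrix of finitely many delays.

\subsection{Main result and comments}

\paragraph{Convolutions.}

We use distributions of the variable $t\in\R$ whose support is bounded from above.
\emph{All products of such distributions are convolutions.}
The Dirac mass at $b$ is $\delta_b$, we write $\delta=\delta_0$, and a real matrix $E$ is identified with $E\delta$.
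For a scalar, vector or matrix distribution $F$, we set
$$
\hi F=\sup\operatorname{supp}F,\qquad \lo F=\inf\operatorname{supp}F
\qquad(\hi0=-\infty,\ \lo0=+\infty).
$$
Let $\cR$ be the ring of finite real combinations of Dirac masses.
It is an integral domain, and ranks and linear independence refer to its field of fractions $\F$.
Let $\cM$ be the ring of measures, with support bounded from above, that are the sum of a locally finite combination of Dirac masses and a locally integrable function.
The first summand of $F\in\cM$ is its \emph{atomic part} $\ov F$.
The map $F\mapsto\ov F$ is a ring homomorphism.

\paragraph{The boundary equation.}

Solving the first line of \eqref{syst} in the direction of $x$ gives $y(\cdot,1)=\Phi\,y(\cdot,0)$, where the \emph{transfer matrix} $\Phi\in\cM^{n\times n}$ has compact support.
Its Laplace transform at $\omega$ is the value at $x=1$ of the solution to $\Lambda\varphi'=(M-\omega)\varphi$, $\varphi(0)=\Id_n$.
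All the traces of $y$ are thus functions of $v=y(\cdot,0)$:
$$
\begin{pmatrix} y(\cdot,0)\\ y(\cdot,1)\end{pmatrix}=Zv,
\qquad Z=\begin{pmatrix}\Id_n\\ \Phi\end{pmatrix},
\qquad y_{\inn}=Z_{\inn}v,\qquad y_{\out}=Z_{\out}v,
$$
where $Z_{\inn}$ and $Z_{\out}$ are made of rows of $Z$.
Fix $B^\perp\in\R^{r\times n}$ whose kernel is the range of $B$.
The boundary condition holds for some control exactly when $Av=0$, where
$$
A=B^\perp(Z_{\inn}-KZ_{\out}).
$$
We also set
$$
U=\ov{Z_{\inn}},\qquad Y_T=\begin{pmatrix} Z\\ \delta_TA\end{pmatrix}.
$$
We will see that $U\in\GL_n(\cR)$.

\paragraph{Reduced matrices and indices.}

\begin{definition}\label{def reduced}
Let $Y$ be a matrix over $\cM$ with $N$ columns.
A \emph{reduced matrix} of $Y$ is a matrix $P\in\GL_N(\cR)$ such that, for every $s\in\cR^N$,
\begin{equation}\label{reduced}
\hi(Ps)=\min\ens{\hi(Yv)\st v\in\cM^N,\ \ov v=s}.
\end{equation}
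\end{definition}

Theorem \ref{thm reduction} constructs the reduced matrices that we need by finitely many row operations.
In general $P$ depends on the whole of $Y$, and not only on $\ov Y$.
This is how the internal coupling enters the result.

\begin{definition}\label{def indices}
Let $D\in\GL_N(\cR)$.
The \emph{length} of a nonzero vector $s\in\cR^N$ is $\ell_D(s)=\hi(Ds)-\lo s$.
The \emph{indices} $\kappa_1(D)\leq\cdots\leq\kappa_N(D)$ are
$$
\kappa_i(D)=\inf\ens{t\in\R\st\text{there are $i$ independent vectors of length at most $t$}}.
$$
\end{definition}

For instance, the indices of $\diag(\delta_{d_1},\ldots,\delta_{d_N})$ are the numbers $d_i$ in increasing order.
We can now state the main result.

\begin{theorem}\label{main thm}
Assume \ref{H1} and \ref{H2}, and assume that system \eqref{syst} is \NC in some time $L$.
Then $Y_L$ has a reduced matrix $P_L$, and
$$
\Tinf=\max\ens{\tau^1,\tau^2},
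$$
where
$$
\tau^1=\min\ens{\hi(ZX)\st X\in\cM^{n\times r},\ AX=\Id_r},
\qquad
\tau^2=\kappa_q\left(P_LU^{-1}\right).
$$
Moreover, $\tau^1\in\Gamma$ and $k\tau^2\in\Gamma$ for some $k\in\ens{1,\ldots,q}$.
If $\Gamma$ is cyclic, then $\Tinf\in\Gamma$.
\end{theorem}

When $q=n$, the matrix $A$ is void and we agree that $\tau^1=0$.
For the one-sided problem no controllability assumption is needed, and the formula is simpler.

\begin{corollary}\label{cor one sided}
Consider the one-sided problem under \ref{H1} and \ref{H2}, with any $m,p\geq1$ and any $Q\in\R^{p\times m}$.
Let $P$ be a reduced matrix of $Z\left(\begin{smallmatrix}\Id_m\\ Q\end{smallmatrix}\right)$ and let $D=P\diag(\delta_{T_1},\ldots,\delta_{T_m})$.
Then
$$
\Tinf=\max\ens{T_{m+1},\kappa_m(D)},
\qquad
\kappa_m(D)=\sup_{0\neq\eta\in\cR^{1\times m}}\big(\lo(\eta D)-\hi\eta\big),
$$
and $k\Tinf\in\Gamma$ for some $k\in\ens{1,\ldots,m}$.
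\end{corollary}

When $m=1$, we can take for $P$ a single Dirac mass, placed at the end of a support, as in the formulas of \cite{HO21b,HOX26}.

\begin{remark}
Both times can be evaluated from the row operations of Theorem \ref{thm reduction}.
The inequality $\tau^1\leq T$ holds exactly when a real $r\times n$ matrix has rank $r$ (Lemma \ref{lem split}).
If the travel times are commensurable, then $\tau^2$ is given by the Birkhoff factorization of one matrix of Laurent polynomials.
Otherwise such factorizations give $\tau^2$ to any accuracy, with the explicit error bound \eqref{error}.
\end{remark}

\begin{remark}
We do not treat controllability in the time $\Tinf$ itself, and for general $K$ and $B$ we give no criterion for $\Tinf$ to be finite.
The theorem of \cite{HOX26} allows any bounded $M$, so it is not contained in ours.
\end{remark}

The next two examples show effects that the formulas of \cite{HO21b,HOX26} do not display.
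For $\alpha,\beta>0$, let $\gcd(\alpha,\beta)$ be the infimum of the positive elements of $\alpha\Z+\beta\Z$.
It is zero when $\alpha/\beta$ is irrational.

\begin{example}\label{ex gcd}
Consider the one-sided problem with $m=2$, $p=1$, constant speeds, $Q=0$ and
$$
M=\one_{(0,a)}\begin{pmatrix}0&0&0\\0&0&0\\1&1&0\end{pmatrix},\qquad 0<a<1.
$$
If $T_2\leq(1-2a)(T_1+T_3)$ and $T_3\leq(1-a)(T_1+T_3)$, then
$$
\Tinf=(1-a)(T_1+T_3)+a\gcd(T_1+T_3,\,T_2+T_3).
$$
\end{example}

In this range, $\Tinf$ is therefore discontinuous at a dense set of speeds.
The second example shows that the factor $k$ cannot be removed, nor bounded independently of the number of controls.

\begin{example}\label{ex frac}
For every $m\geq3$, there is a one-sided problem with $p=m-1$, constant speeds, $Q=0$ and piecewise constant $M$, such that $k\Tinf\notin\Gamma$ for $1\leq k<m-1$.
Here the layers are the maximal intervals on which $M$ is constant.
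\end{example}

\paragraph{Organization of the paper.}
Section \ref{sect background} collects classical material.
Reduced matrices are built in Section \ref{sect reduction}, and indices are studied in Section \ref{sect indices}.
Theorem \ref{main thm} and Corollary \ref{cor one sided} are proved in Section \ref{sect proof}.
The two examples are worked out in Section \ref{sect examples}.

\paragraph{Notations.}
$\cL$ is the space of functions in $L^2_{\mathrm{loc}}(\R)$ with support bounded from above.
Functions defined on an interval are extended by zero.
$\cR_\Gamma$ is the subring of $\cR$ of the elements supported in $\Gamma$, and $\ov\cM$ is the ring of purely atomic elements of $\cM$.

\section{Background results}\label{sect background}

\subsection{Solutions in the whole strip}\label{sect strip}

The first line of \eqref{syst} can be solved forward in time with $y_{\inn}$ prescribed, backward in time with $y_{\out}$ prescribed, and in the direction of $x$ with $y(\cdot,0)$ prescribed.
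In each case we have uniqueness, the usual $L^2$ estimates and a finite speed of propagation (see \cite{Rus78} and \cite[Appendix A]{CHOS21}).

For $v\in\cL^n$, let $y^v$ be the solution in $\R\times(0,1)$ with $y^v(\cdot,0)=v$.
Then
\begin{equation}\label{rest}
\hi(Zv)\leq T\ \Longrightarrow\ y^v(T,\cdot)=0,
\qquad
\lo(Zv)\geq0\ \Longrightarrow\ y^v(0,\cdot)=0.
\end{equation}
In the first case, $y^v$ vanishes for large $t$ by finite speed of propagation, and we conclude by backward uniqueness.
The second case is symmetric.
Similarly, for all large $b$,
$$
\norm{y^v(0,\cdot)}_{L^2(0,1)}\leq C_b\norm{Zv}_{L^2(-b,0)}.
$$
To see this, estimate $y^v(-b/2,\cdot)$ in the direction of $x$ and then solve forward in time.

Assume now that the system is \NC in time $T$.
A null control can then be chosen as a bounded linear function of $y^0$ (see \cite{Dou66}).
Given $v\in\cL^n$, follow $y^v$ for $t\leq0$, apply this control to $y^v(0,\cdot)$ on $(0,T)$, and continue by zero.
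Let $J_Tv$ be the trace at $x=0$ of the resulting solution.
The map $J_T$ is linear, it satisfies
\begin{equation}\label{J1}
\lo\big(Z(v-J_Tv)\big)\geq0,\qquad \hi(ZJ_Tv)\leq T,\qquad \hi(AJ_Tv)\leq0,
\end{equation}
and, for all large $b$,
\begin{equation}\label{J2}
\norm{J_Tv}_{L^2(-b,+\infty)}\leq C_b\norm{Zv}_{L^2(-b,0)}.
\end{equation}

\subsection{Convolution rings}\label{sect rings}

We have $\hi(FG)\leq\hi F+\hi G$ and $\lo(FG)\geq\lo F+\lo G$, with equality for scalars in $\cR$.
In particular, the units of $\cR$ are the $c\delta_d$ with $c\neq0$.

Call a square matrix of distributions $G$ \emph{neutral} if it is invertible, with $\hi G\leq0$ and $\hi G^{-1}\leq0$.
Then $\hi(Gv)=\hi v$ for every $v$.
We use two kinds of neutral elements.

\begin{itemize}
\item
The derivative $\partial=\delta'$ is neutral, with inverse $h=-\one_{(-\infty,0)}$.

\item
A square matrix $G$ over $\cM$ is neutral, with inverse over $\cM$, if $\hi G\leq0$ and its mass at $0$ is an invertible real matrix.
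Indeed, on any interval $[-b,0]$ the Neumann series converges in total variation for the weight $e^{\omega t}$, once $\omega$ is large.
In particular, $\ov\cM$ is a field.
\end{itemize}

Recall also that convolution by a locally integrable function is compact from $L^2(I)$ to $L^2(I')$ when the intervals $I$ and $I'$ are bounded.

A distribution is \emph{piecewise analytic with breakpoints} $b_1<\cdots<b_j$ if it is the sum of two terms:
\begin{itemize}
\item a finite combination of Dirac masses and their derivatives at these points;
\item a function that vanishes after $b_j$ and that coincides, on each of the intervals $(-\infty,b_1)$, \ldots, $(b_{j-1},b_j)$, with a function analytic near the closure of that interval.
\end{itemize}
This class is stable under convolution, and breakpoints add.
Indeed, the convolution of two analytic pieces is an integral whose limits are affine in $t$ between consecutive sums of endpoints.

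Let $\cE_\Gamma$ be the ring of piecewise analytic distributions with breakpoints in $\Gamma$.
It contains $\partial$ and $h$.
By analyticity,
\begin{equation}\label{hi in Gamma}
\hi f\in\Gamma\quad\text{for every nonzero } f\in\cE_\Gamma.
\end{equation}
Let $\cE$ be the ring of finite sums of translates of elements of $\cE_\Gamma$.
An element of $\cE$ is a sum of \emph{components} in $\delta_b\cE_\Gamma$, one for each coset $b+\Gamma$.
By \eqref{hi in Gamma}, $\hi$ takes different values on different nonzero components.
Hence the decomposition is unique, and $\hi f$ is the largest of these values.
The components of a measure are measures.

Finally, we use the following property of Volterra equations.
If a convolution kernel is analytic on a compact interval with endpoint $0$, then so is its resolvent kernel.
This holds because the Neumann series converges uniformly in a convex complex neighborhood of the interval.

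\subsection{Regularity of the transfer matrix}

The next result comes from the convergence of progressing wave expansions for analytic systems (see \cite{Lud60}).
We prove it in the form that we need.

\begin{proposition}\label{prop Phi}
The entries of $\Phi$ belong to $\cE_\Gamma\cap\cM$, and
$$
\ov\Phi=\Phi_0\diag(\delta_{-T_1},\ldots,\delta_{-T_m},\delta_{T_{m+1}},\ldots,\delta_{T_n}),
$$
where $\Phi_0$ is an invertible real matrix that only couples components with the same speed.
\end{proposition}

\begin{proof}
Set $\mu_k=1/\lambda_k$, $\mu=\Lambda^{-1}$ and $\phi_k(x,x')=\int_{x'}^x\mu_k$.
Let $\Phi(x,x')$ be the transfer matrix from $x'$ to $x\geq x'$.
It is supported in $\ens{\abs t\leq C(x-x')}$, and $\Phi(x,x')=\Phi(x,x'')\Phi(x'',x')$.
It is therefore enough to prove the following for $x',x$ in one layer: $\Phi(x,x')$ is a piecewise analytic measure with breakpoints $\phi_k(x,x')$, and its atomic part has the stated form with the masses $\delta_{\phi_k(x,x')}$.

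\begin{enumerate}
\item
The coefficients extend to bounded holomorphic functions in a disc $\abs{x-x'}<\rho\leq1$, in which each $\mu_j-\mu_k$ is identically zero or bounded away from zero.
The radius and all the constants below can be taken independent of $x'$.

Fix $k$, and let $\Pi$ be the projection on the components with speed $\lambda_k$.
Let $\chi_0=\delta$ and $\chi_i(t)=\one_{t>0}\,t^{i-1}/(i-1)!$ for $i\geq1$.
The series
$$
\psi_k(t,x)=\sum_{i\geq0}a_i(x)\chi_i\big(t-\phi_k(x,x')\big)
$$
formally solves $\partial_x\psi+\mu\partial_t\psi=\mu M\psi$ if $(\Id-\Pi)a_0=0$ and
$$
\Pi a_i'=\Pi\mu Ma_i,
\qquad
(\mu-\mu_k)a_{i+1}=(\Id-\Pi)(\mu Ma_i-a_i').
$$
Together with $a_0(x')=e_k$ and $\Pi a_i(x')=0$ for $i\geq1$, these relations determine all the $a_i$.

Use the Nagumo norms $\norm a_i=\sup\abs{a(x)}(\rho-\abs{x-x'})^i$, for which Cauchy's estimate gives $\norm{a'}_{i+1}\leq e(i+1)\norm a_i$.
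The second relation yields $\norm{(\Id-\Pi)a_{i+1}}_{i+1}\leq C(i+1)\norm{a_i}_i$.
The first one, integrated along radii, yields $\norm{\Pi a_{i+1}}_{i+1}\leq C\norm{(\Id-\Pi)a_{i+1}}_{i+1}$.
Thus $\norm{a_i}_i\leq C^{i+1}i!$, with a larger $C$.
For some $t_0>0$, the series therefore defines a solution for $t<t_0$ and $x-x'$ small.
It consists of a Dirac mass at $t=\phi_k(x,x')$ followed by an analytic function.

\item
Let $\Psi(x)$ be the matrix with columns $\psi_k(\cdot,x)$.
By finite speed of propagation, $\Psi(x)=\Phi(x,x')\Psi(x')$ for $t<t_0/2$ when $x-x'$ is small.
The matrix $\Psi(x')$ is the identity plus a kernel that is analytic for small $t\geq0$, and its Volterra inverse has the same form.
Hence $\Phi(x,x')=\Psi(x)\Psi(x')^{-1}$ in a neighborhood of the support of $\Phi(x,x')$.
This proves the claim for small $x-x'$.
The columns of the constant factor are the vectors $a_0(x)$, which form the fundamental matrix of a block diagonal ODE.

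\item
Suppose that the claim holds for $x-x'<l$, and let $x-x'<2l$.
For all $x''$ in some open interval, both factors of $\Phi(x,x'')\Phi(x'',x')$ satisfy the claim.
So $\Phi(x,x')$ is a piecewise analytic measure with the right atomic part.
A point where it is not analytic has the form $\phi_j(x,x'')+\phi_k(x'',x')$ for each such $x''$.
Some pair $(j,k)$ must occur for two values of $x''$.
This sum is strictly monotone in $x''$ unless $\lambda_j=\lambda_k$, so the point is $\phi_k(x,x')$.
\qedhere
\end{enumerate}
\end{proof}

Writing $\ov\Phi=\diag(\ov\Phi_-,\ov\Phi_+)$, we get $U=\diag(\ov\Phi_-,\Id_p)\in\GL_n(\cR_\Gamma)$ and $\lo(\ov{Z_{\out}}U^{-1})>0$.
Thus $\ov AU^{-1}$ equals $B^\perp$ plus masses located at positive times.
It follows that
\begin{equation}\label{causal}
\rank\ov A=r,\qquad \lo(\ov As)\geq\lo(Us)=\lo(\ov Zs)\quad\text{for all } s\in\cR^n.
\end{equation}

\subsection{Birkhoff factorization}

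The following theorem holds over any field (see \cite{HM82}).
We use it over $\F$.

\begin{theorem}\label{thm Birkhoff}
Every matrix in $\GL_N(\F[z,z^{-1}])$ can be written as $D_-\diag(z^{\nu_1},\ldots,z^{\nu_N})D_+$, with $D_-\in\GL_N(\F[z^{-1}])$, $D_+\in\GL_N(\F[z])$ and integers $\nu_1\leq\cdots\leq\nu_N$.
\end{theorem}

\section{Reduction to a matrix of delays}\label{sect reduction}

Null controllability is not stable under compact perturbations, so we cannot simply replace $Z$ and $A$ by their atomic parts.
The next theorem provides coordinates in which passing to atomic parts becomes legitimate.

\begin{theorem}\label{thm reduction}
Let $Y$ be a matrix over $\cE\cap\cM$ with $N$ columns, whose rows include those of $\Id_N$.
There exist $\Theta\in\GL_N(\cM)$, with entries in $\cE$, and $P\in\GL_N(\cR)$ such that
\begin{equation}\label{Theta}
\hi(Y\Theta w)=\hi w=\hi(P\ov\Theta w)
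\end{equation}
for every vector distribution $w$.
Identity \eqref{reduced} holds for all $s\in\ov\cM^N$, so that $P$ is a reduced matrix of $Y$.
If $Y$ has entries in $\cE_\Gamma$, then we can take $P\in\GL_N(\cR_\Gamma)$.
\end{theorem}

The proof differentiates combinations of rows that have no atomic part.
This operation is in the spirit of Silverman's structure algorithm \cite{Sil69} and of the method of \cite{HO25}, where termination is an assumption.
Here a preliminary triangularization forces the procedure to stop.

\begin{lemma}\label{lem triang}
Let $\cB$ be one of the rings $\cE$, $\cE_\Gamma$, $\cR$, $\cR_\Gamma$.
Let $Y$ be a matrix over $\cB$ with $N$ columns, whose rows include those of $\Id_N$.
There is an upper triangular $W\in\cB^{N\times N}$, with diagonal entries $\delta_{d_1},\ldots,\delta_{d_N}$, such that $\hi(Wv)=\hi(Yv)$ for all $v$.
\end{lemma}

\begin{proof}
Let $\cB_-$ be the subring of $\cB$ defined by $\hi f\leq0$.

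\begin{enumerate}
\item
Let $f\in\cB$ with $\hi f=0$.
We claim that $\hi(gf-\delta)$ can be made arbitrarily negative with $g\in\cB_-$.
It is enough to find $g_0\in\cB_-$ such that $e=\delta-g_0f$ satisfies $\hi e<0$, because $g=g_0(\delta+e+\cdots+e^{j-1})$ then gives $gf=\delta-e^j$.

For $\cR$ and $\cR_\Gamma$, a constant $g_0$ works.
In the other two cases we may replace $f$ by its component in $\cE_\Gamma$, since the remaining components have $\hi<0$.
Choose $\gamma\in\Gamma$, $\gamma>0$, such that $f$ has no breakpoint in $(-\gamma,0)$.
Either $f$ contains a Dirac term at $0$, or its last analytic piece has a nonzero Taylor coefficient at $0$.
So, for some $i\in\Z$, we have $\partial^if=c\delta+f_1$ on $(-\gamma,+\infty)$, where $c\neq0$ and $f_1$ is analytic on $[-\gamma,0]$ and zero afterwards.
On $(-\gamma,+\infty)$ this has a Volterra inverse $c^{-1}\delta+f_2$ of the same form.
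Extend $f_2$ by zero outside $[-\gamma,0]$, and take $g_0=\partial^i(c^{-1}\delta+f_2)$.

\item
Consider the $\cB_-$-module generated by the rows of $Y$.
Pick a row $\xi$ for which $d_1=\hi\xi_1$ is maximal, so that $d_1\geq0$.
By the first step, there is $g\in\cB_-$ with $g\xi_1-\delta_{d_1}\in\cB_-$.
The row
$$
\xi^*=g\xi-(g\xi_1-\delta_{d_1})e_1^{\mathsf T}
$$
belongs to the module, and its first entry is $\delta_{d_1}$.
Replace each row $\zeta$ of $Y$ by $\zeta-\delta_{-d_1}\zeta_1\xi^*$.
The new rows have a zero first entry, they include $e_2^{\mathsf T},\ldots,e_N^{\mathsf T}$, and together with $\xi^*$ they generate the same module.

By induction on $N$, the module is generated by the rows of a matrix $W$ of the required form.
The rows of $W$ and of $Y$ are combinations of each other over $\cB_-$, hence $\hi(Wv)=\hi(Yv)$.
\qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm reduction}]
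\begin{enumerate}
\item
Multiply the matrix of Lemma \ref{lem triang} by a large power of $h$.
We obtain a square matrix $W$ over $\cE\cap\cM$ such that
\begin{equation}\label{invariant}
\hi(Wv)=\hi(Yv)\ \text{ for all } v,
\qquad
\det W=h^jf,\quad j\geq0,\quad 0\neq f\in\cR.
\end{equation}
Suppose that $j\geq1$.
Then $\det\ov W=0$, so $\eta\ov W=0$ for some nonzero $\eta\in\cR^{1\times N}$.
After a translation, $\hi\eta=\hi\eta_i=0$ for some $i$.
The row $\eta W$ is a piecewise analytic function, so its derivative is a measure.
Replace the $i$-th row of $W$ by $\partial\eta W$.
Since $\partial$ and $\eta_i$ are neutral, this multiplies $W$ on the left by a neutral matrix.
The new determinant is $h^{j-1}\eta_if$.
After $j$ such operations, \eqref{invariant} holds with $j=0$.

\item
Set $d=\hi f$ and $\Theta=\delta_{-d}\adj W$.
Then $W\Theta=\ov W\,\ov\Theta=\delta_{-d}f\,\Id_N$, which is neutral.
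Hence $\Theta\in\GL_N(\cM)$ and
$$
\hi(Y\Theta w)=\hi w=\hi(\ov W\,\ov\Theta w).
$$
Since $Y$ contains $\Id_N$, we have $\hi\Theta\leq0$, and so $\hi\ov\Theta\leq0$.
Lemma \ref{lem triang} over $\cR$, applied to the rows of $\Id_N$ and $\ov W$, gives $P\in\GL_N(\cR)$ with $\hi(Pv)=\max\ens{\hi v,\hi(\ov Wv)}$.
This proves \eqref{Theta}.
If $Y$ has entries in $\cE_\Gamma$, all these operations can be carried out in $\cE_\Gamma$ and $\cR_\Gamma$.

\item
Let $s\in\ov\cM^N$, and let $v=\Theta w\in\cM^N$ satisfy $\ov v=s$.
Then $\hi(Ps)=\hi\ov w\leq\hi w=\hi(Yv)$.
Equality holds for $w=\ov\Theta^{-1}s$, which proves \eqref{reduced}.
\qedhere
\end{enumerate}
\end{proof}

\section{Indices of a matrix of delays}\label{sect indices}

For commensurable delays, Definition \ref{def indices} gives the classical partial indices, which are also the minimal indices of linear systems theory \cite{For75}.
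For incommensurable delays, a factorization like that of Theorem \ref{thm Birkhoff} need not exist (see \cite{BKS02}).
The indices nevertheless keep the properties that we need.

\begin{theorem}\label{thm indices}
Let $\Gamma'$ be a finitely generated subgroup of $\R$, and let $D\in\GL_N(\cR_{\Gamma'})$ with $\det D=c\delta_d$.
Its indices $\kappa_i$ satisfy:
\begin{enumerate}[(i)]
\item $\kappa_1+\cdots+\kappa_N=d$.
\item $\kappa_N=\sup\ens{\lo(\eta D)-\hi\eta\st0\neq\eta\in\cR^{1\times N}}$.
\item If a number $\kappa$ appears exactly $k$ times among the indices, then $k\kappa\in\Gamma'$.
\item If $\Gamma'$ is cyclic, then all the indices belong to $\Gamma'$.
\end{enumerate}
\end{theorem}

Item (i) is an analogue of Minkowski's second theorem (compare with \cite{RT96}).
The proof of (iii) adapts the construction of the Harder--Narasimhan filtration \cite{HN75}.

\begin{proof}
The indices are finite, because $\lo s\leq\hi s\leq\hi D^{-1}+\hi(Ds)$ for $s\neq0$.

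\begin{enumerate}
\item
For any $\epsilon>0$, we can choose successively independent vectors $s_1,\ldots,s_N$ with
\begin{equation}\label{good basis}
\lo s_i=0,\qquad\hi(Ds_i)\leq\kappa_i+\epsilon.
\end{equation}
They can be taken in $\cR_{\Gamma'}^N$.
Indeed, a vector is the sum of its restrictions to the cosets of $\Gamma'$, and no nonzero restriction is longer than the vector itself.
Let $S$ be the matrix with columns $s_i$.
The nonzero element $\det(DS)=c\delta_d\det S$ is supported in $[d,\sum\kappa_i+N\epsilon]$.
Hence $d\leq\sum\kappa_i$.

\item
Let $E$ be the finite set formed by $d$ and the supports of $D$ and $D^{-1}$, and let $R=\max_{\gamma\in E}\abs\gamma$.
Consider $\epsilon\in[0,1]$, $\sigma>0$ and a homomorphism $\nu:\Gamma'\to\Z$ such that
\begin{equation}\label{Dirichlet}
\abs{\gamma-\sigma\nu(\gamma)}\leq\epsilon\sigma\quad\text{for all }\gamma\in E.
\end{equation}
For every $\epsilon>0$, such $\sigma$ and $\nu$ exist with $\sigma\leq1$.
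This is Dirichlet's theorem on simultaneous approximation, applied to a basis of $\Gamma'$.

The ring homomorphism $\delta_\gamma\mapsto\delta_{\gamma-\sigma\nu(\gamma)}z^{\nu(\gamma)}$ turns $D$ into a matrix $D(z)\in\GL_N(\F[z,z^{-1}])$, and $D(\delta_\sigma)=D$.
The coefficients of $D(z)$ lie in $\cR$ and are supported in $[-\epsilon\sigma,\epsilon\sigma]$.
The degrees of $D(z)$ and $D(z)^{-1}$ are at most $\rho=\max_{\gamma\in E}\abs{\nu(\gamma)}\leq R/\sigma+1$.

Factor $D(z)=D_-\diag(z^{\nu_i})D_+$ by Theorem \ref{thm Birkhoff}.
Taking determinants gives $\sum\nu_i=\nu(d)$.
Also $\nu_N\leq\rho$, because $\diag(z^{\nu_i})D_+=D_-^{-1}D(z)$ has degree at most $\rho$.

\item
Fix $i$ and consider the $\F$-vector space
$$
\mathcal S=\ens{s(z)\in\F[z]^N\st\deg\big(D(z)s(z)\big)\leq\nu_i}.
$$
It contains the first $i$ columns of $D_+^{-1}$, whose values at $z=\delta_\sigma$ are independent.
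Therefore every basis of $\mathcal S$ contains $i$ elements with independent values at $\delta_\sigma$.

The elements of $\mathcal S$ have degree at most $2\rho$.
So $\mathcal S$ is the solution space of a linear system in $N(2\rho+1)$ unknowns, with coefficients supported in $[-\epsilon\sigma,\epsilon\sigma]$.
By Cramer's rule, it has a basis whose nonzero coordinates are, up to sign, minors of order less than $N(2\rho+1)$ of this system.
Put
$$
\beta=N(2\rho+1)\epsilon\sigma\leq N(2R+3\sigma)\epsilon.
$$
The value $s\in\cR^N$ at $\delta_\sigma$ of an element of this basis satisfies $\lo s\geq-\beta$ and $\hi(Ds)\leq\sigma\nu_i+\beta$.
Consequently,
$$
\kappa_i\leq\sigma\nu_i+2\beta.
$$
Summing over $i$ gives $\sum\kappa_i\leq d+\epsilon\sigma+2N\beta$, and (i) follows by letting $\epsilon\to0$.

Combining (i) with the upper bounds for the other indices, we get a lower bound for $\kappa_i$ as well.
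Whenever \eqref{Dirichlet} holds, we thus have
\begin{equation}\label{error}
\abs{\kappa_i-\sigma\nu_i}\leq2N^2(2R+3\sigma)\epsilon.
\end{equation}
If $\Gamma'=\sigma\Z$, we can take $\epsilon=0$, and this gives (iv).

\item
Let $S$ be as in \eqref{good basis}.
If $\eta\neq0$, then $\eta Ds_i\neq0$ for some $i$, so that $\lo(\eta D)\leq\hi\eta+\kappa_N+\epsilon$.
Conversely, let $\eta$ be the last row of $\adj(DS)$.
Then $\hi\eta\leq\kappa_1+\cdots+\kappa_{N-1}+N\epsilon$.
Since $\adj(DS)D=c\delta_d\adj S$, we also have $\lo(\eta D)\geq d$.
With (i), this proves (ii).

\item
For (iii), it is enough by (i) to show that $\kappa_1+\cdots+\kappa_j\in\Gamma'$ whenever $\kappa_j<\kappa_{j+1}$.
In that case the vectors of $\cR_{\Gamma'}^N$ of length less than $\kappa_{j+1}$ span a subspace of dimension $j$ over the fraction field of $\cR_{\Gamma'}$.
The ring $\cR_{\Gamma'}$ is a ring of Laurent polynomials, hence factorial.
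So the $j$-th exterior power of this subspace has a generator $\Omega$ with coprime coordinates in $\cR_{\Gamma'}$.
Set
$$
l=\hi\big((\wedge^jD)\Omega\big)-\lo\Omega\in\Gamma'.
$$
For small $\epsilon$, the vectors \eqref{good basis} satisfy $s_1\wedge\cdots\wedge s_j=f\Omega$ with $0\neq f\in\cR_{\Gamma'}$.
Therefore
$$
l\leq l+\hi f-\lo f\leq\kappa_1+\cdots+\kappa_j+N\epsilon.
$$
Moreover $\Omega\wedge s_{j+1}\wedge\cdots\wedge s_N\neq0$, and the argument of the first step gives
$$
d\leq l+\kappa_{j+1}+\cdots+\kappa_N+N\epsilon.
$$
Since $l$ does not depend on $\epsilon$, (i) yields $l=\kappa_1+\cdots+\kappa_j$.
\qedhere
\end{enumerate}
\end{proof}

\section{Proof of the main result}\label{sect proof}

For $T\geq0$, Proposition \ref{prop Phi} allows us to apply Theorem \ref{thm reduction} to $Y_T$.
Let $\Theta_T$ and $P_T$ be the resulting matrices, and let $D_T=P_TU^{-1}$.
By \eqref{reduced}, the indices of $D_T$ do not depend on the choice of the reduced matrix.
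We have
\begin{equation}\label{YT}
\hi(Y_Tv)=\max\ens{\hi(Zv),\,T+\hi(Av)},
\qquad
T+\hi(\ov As)\leq\hi(P_Ts)\quad(s\in\cR^n).
\end{equation}

\subsection{Right inverses of the boundary equation}

For the moment, $\tau^1\in[0,+\infty]$ is defined as in Theorem \ref{main thm} with an infimum.

\begin{lemma}\label{lem split}
For $T\geq0$, the following are equivalent:
\begin{enumerate}[(i)]
\item $T\geq\tau^1$.
\item For every $\epsilon>0$ and every nonzero $c\in\R^{1\times r}$, there is $s\in\ov\cM^n$ with $\hi(P_Ts)\leq T+\epsilon$ and $\hi(c\ov As)\geq0$.
\item The mass at $0$ of $F=\delta_TA\Theta_T$ has rank $r$.
\end{enumerate}
When they hold, there is $\begin{pmatrix}X&V\end{pmatrix}\in\GL_n(\cM)$, where $V$ has $q$ columns, such that
\begin{equation}\label{XV}
AX=\Id_r,\quad AV=0,\quad\hi(ZX)\leq T,\quad\hi(ZVw)=\hi w=\hi(P_T\ov Vw)\ \text{ for all } w.
\end{equation}
If $\tau^1$ is finite, then it is a minimum and it belongs to $\Gamma$.
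\end{lemma}

\begin{proof}
If $r=0$, we take $V=\Theta_T$.
Assume that $r\geq1$, and note that $\hi F\leq0$ by \eqref{Theta}.

\begin{enumerate}
\item
Assume (i), and take $X'$ with $AX'=\Id_r$ and $\hi(ZX')\leq T+\epsilon$.
By \eqref{reduced}, the atomic part of $X'c^{\mathsf T}$ satisfies (ii).

\item
Assume (ii), and write $s=\ov{\Theta_T}w$, so that $\hi w\leq T+\epsilon$.
Then $T\leq\hi(c\ov Fw)\leq\hi(c\ov F)+T+\epsilon$.
Hence $\hi(c\ov F)=0$.
As $c\ov F$ is a finite sum of Dirac masses, its mass at $0$ is nonzero.
This holds for all $c\neq0$, which is (iii).

\item
Assume (iii).
Add $q$ constant rows below $F$ so as to obtain a square matrix $\tilde F$ with invertible mass at $0$.
Both $\tilde F$ and its atomic part are neutral.
Define $X$ and $V$ by $\begin{pmatrix}\delta_{-T}X&V\end{pmatrix}=\Theta_T\tilde F^{-1}$.
Then \eqref{XV} follows from \eqref{Theta} and $F\tilde F^{-1}=\begin{pmatrix}\Id_r&0\end{pmatrix}$.
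In particular (i) holds, and the case $T=\tau^1$ shows that the infimum is attained.

\item
Let $T=\tau^1$, let $E$ be a real right inverse of the mass of $F$ at $0$, and set $X_1=\delta_T\Theta_TE$.
This matrix has entries in $\cE\cap\cM$.
It satisfies $\hi(ZX_1)\leq T$ and $\hi(AX_1)\leq0$, and the mass of $AX_1$ at $0$ is $\Id_r$.
Since $Z$ and $A$ have entries in $\cE_\Gamma$, the component $X_0$ of $X_1$ in $\cE_\Gamma$ has the same properties.
Then $AX_0$ is neutral, and $X_0(AX_0)^{-1}$ is a right inverse of $A$.
Thus $\tau^1\leq\hi(ZX_0)\leq T=\tau^1$, and $\tau^1\in\Gamma$ by \eqref{hi in Gamma}.
\qedhere
\end{enumerate}
\end{proof}

If $s\in\cR^n$ and $\ov As=0$, then $s=\ov Vw$ with $w\in\ov\cM^q$.
Taking $v=Vw$ gives a lifting property, valid for $T\geq\tau^1$:
\begin{equation}\label{lift}
\ov As=0\quad\Longrightarrow\quad\exists v\in\cM^n,\quad\ov v=s,\quad Av=0,\quad\hi(Zv)=\hi(P_Ts).
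\end{equation}

\subsection{The minimal time}

Let $\theta\in[0,+\infty]$ be the infimum of the times $T$ for which there exists $S\in\cM^{n\times q}$ with
\begin{equation}\label{pulses}
AS=0,\qquad\ov S\in\cR^{n\times q},\qquad\rank\ov S=q,\qquad\lo(U\ov S)\geq0,\qquad\hi(ZS)\leq T.
\end{equation}
The columns of $S$ are controlled trajectories that carry independent trains of pulses, carry no pulse before time $0$, and are at rest after time $T$.
We first prove that $\Tinf=\max\ens{\tau^1,\theta}$, and then that $\theta=\tau^2$.

Steps 3 and 4 below form a compactness-uniqueness argument, as in \cite{DO18,HO21a}.
We apply it to the concatenation of trajectories, in the sense of \cite{Wil91}.

\begin{proof}[Proof of Theorem \ref{main thm}]
\begin{enumerate}
\item
\emph{If the system is \NC in time $T$, then $\kappa_n(D_T)\leq T$.}

Otherwise, Theorem \ref{thm indices} (ii) gives $\eta\in\cR^{1\times n}$ with $\hi\eta=-T$ such that $\zeta=\eta D_T$ satisfies $t_1:=\lo\zeta>0$.
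Set $\xi=\eta P_T\ov{\Theta_T}\Theta_T^{-1}$.
Then $\ov\xi=\zeta U\neq0$, so $\zeta Z_{\inn}-\xi$ and $\zeta Z_{\inn}-\ov\xi$ are locally integrable functions.

Let $I$ be a bounded interval and $v\in L^2(I)^n$.
By \eqref{J1}, we have $\hi(Y_TJ_Tv)\leq T$, and so $\hi(\xi J_Tv)\leq0$ by \eqref{Theta}.
By \eqref{J1} again, $\zeta Z_{\inn}(v-J_Tv)$ vanishes for $t<t_1$.
Therefore
$$
\ov\xi v=(\zeta Z_{\inn}-\xi)J_Tv-(\zeta Z_{\inn}-\ov\xi)v\quad\text{on }(0,t_1).
$$
By \eqref{J2}, the right-hand side is a compact operator from $L^2(I)^n$ to $L^2(0,t_1)$.

Now take a point $b$ in the support of $\ov\xi$.
Choose $I$ shorter than the gaps of this support, with $b+I\subset(0,t_1)$.
On $b+I$, the left-hand side is a nonzero constant row times $v(\cdot-b)$.
This operator is not compact, a contradiction.

\item
\emph{If the system is \NC in time $T$, then $T\geq\max\ens{\tau^1,\theta}$.}

Let $\epsilon>0$.
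By the first step, there is a nonsingular $S_0\in\cR^{n\times n}$ with $\lo(US_0)\geq0$ and $\hi(P_TS_0)\leq T+\epsilon$.
By \eqref{causal} and \eqref{YT}, the matrix $\ov AS_0$ has rank $r$ and is supported in $[0,\epsilon]$.
For each $c\neq0$, some column of $S_0$ thus satisfies condition (ii) of Lemma \ref{lem split}.
Hence $T\geq\tau^1$.

By Cramer's rule, there is $S_1\in\cR^{n\times q}$ of rank $q$, supported in $[0,r\epsilon]$, with $\ov AS_0S_1=0$.
Lifting the columns of $S_0S_1$ by \eqref{lift}, we obtain \eqref{pulses} for the time $T+(r+1)\epsilon$.
Hence $T\geq\theta$.

In particular $\max\ens{\tau^1,\theta}\leq\Tinf\leq L$.
It remains to show that the system is \NC in time $T'$ whenever
$$
\max\ens{\tau^1,\theta}<T<T'<L.
$$
We fix such times, and we take $X$ and $V$ as in \eqref{XV} for the time $T$.

\item
\emph{A subspace of finite codimension.}

Consider the spaces
$$
\cK=\ens{v\in\cL^n\st Av=0},\quad
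\cK^+=\ens{v\in\cK\st\lo(Zv)\geq0},\quad
\cK_t=\ens{v\in\cK\st\hi(Zv)\leq t}.
$$
We claim that $\cK^++\cK_T$ has finite codimension in $\cK$.
We write $\equiv$ for congruence modulo this subspace.

By \eqref{XV}, we have $\cK=V\cL^q$ and $\cK_t=\ens{Vw\st w\in\cL^q,\ \hi w\leq t}$.
Let $V^\dagger\in\cM^{q\times n}$ be a left inverse of $V$.
For $v\in\cK$, \eqref{J1} gives $J_Lv\in\cK_L$ and $v-J_Lv\in\cK^+$.
Hence
\begin{equation}\label{representative}
v\equiv V\pi(v),\qquad\text{where }\pi(v)=(V^\dagger J_Lv)|_{(T,L)}\in\mathcal H:=L^2(T,L)^q.
\end{equation}
Since $\hi V^\dagger$ is finite, \eqref{J2} gives $\norm{\pi(v)}_{\mathcal H}\leq C\norm{Zv}_{L^2(-b,0)}$ for some $b$.

Take $S$ satisfying \eqref{pulses}, and write $S=VG$, so that $\hi G\leq T$.
Replacing $G$ by $\ov G$ preserves \eqref{pulses}, so we may assume that $G$ is purely atomic.
It is invertible over the field $\ov\cM$, because $\ov S=\ov VG$ has rank $q$.

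For $w\in\mathcal H$, let $f=G^{-1}w$, and let $f^+$ be the restriction of $f$ to $(0,+\infty)$.
Then $Vw=Sf$ and $S(f-f^+)\in\cK_T$, so that
$$
Vw\equiv Sf^+\equiv V\mathcal Cw,\qquad\text{where }\mathcal Cw=\pi(Sf^+).
$$
The function $f^+$ is supported in a fixed bounded interval and depends boundedly on $w$.
By \eqref{causal}, the matrix $ZS$ has no Dirac mass at negative times.
Only its locally integrable part therefore contributes to $ZSf^+$ on $(-b,0)$.
So $\mathcal C$ is compact on $\mathcal H$, and the range of $\Id-\mathcal C$ has finite codimension.
This range is mapped by $V$ into $\cK^++\cK_T$, and the claim follows from \eqref{representative}.

\item
\emph{We have $\cK=\cK^++\cK_{T'}$.}

Otherwise, some nonzero linear form $\psi$ on $\cK$ vanishes on $\cK^++\cK_{T'}$ (no continuity is needed).
For $0\leq\sigma\leq T'-T$, the form $\psi_\sigma(v)=\psi(\delta_\sigma v)$ vanishes on $\cK^++\cK_T$.
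Set
$$
t(\psi)=\sup\ens{t\st\psi=0\text{ on }\cK_t}.
$$
This number is finite, since $\cK$ is the increasing union of the $\cK_t$.
We have $t(\psi_\sigma)=t(\psi)-\sigma$, and forms with distinct values of $t$ are linearly independent.
This contradicts the previous step.

\item
\emph{The system is \NC in time $T'$.}

Let $y^0\in L^2(0,1)^n$.
Solve backward from $y^0$ with $y_{\out}=0$ for $t<0$, drive $y^0$ to zero on $(0,L)$, and continue by zero.
This gives $v\in\cL^n$ with $y^v(0,\cdot)=y^0$ and $\hi(Av)\leq0$.
Since $v-XAv\in\cK$, we can write $v-XAv=v^++v^-$ with $v^+\in\cK^+$ and $v^-\in\cK_{T'}$.
Set
$$
\tilde v=v-v^+=XAv+v^-.
$$
The first expression and \eqref{rest} give $y^{\tilde v}(0,\cdot)=y^0$.
The second one gives $\hi(Z\tilde v)\leq T'$, so $y^{\tilde v}(T',\cdot)=0$.
Finally, $A\tilde v=Av$ vanishes for $t>0$, so the boundary condition holds for some $u\in L^2(0,T')^q$.
We have proved that $\Tinf=\max\ens{\tau^1,\theta}$.

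\item
\emph{We have $\theta=\kappa_q(D_L)$.}

If $S$ satisfies \eqref{pulses}, then $\hi(P_L\ov S)\leq\hi(Y_LS)\leq T$ by \eqref{reduced}.
So the columns of $U\ov S$ have length at most $T$ for $D_L$, and $\kappa_q(D_L)\leq\theta$.

For the converse, \eqref{causal} and \eqref{YT} show that
\begin{equation}\label{short}
\ell_{D_L}(Us)<L\quad\Longrightarrow\quad\ov As=0.
\end{equation}
If $\kappa_q(D_L)<\theta$, there are $q$ independent vectors $Us_i$ of length less than $\theta\leq L$, with $\lo(Us_i)=0$.
By \eqref{short} and \eqref{lift}, they yield \eqref{pulses} for a time smaller than $\theta$, which is impossible.

\item
\emph{Arithmetic properties.}

We know from Lemma \ref{lem split} that $\tau^1\in\Gamma$.
Since $\tau^2=\theta$ does not depend on $L$, we may take $L\in\Gamma$ with $L>\Tinf$.
Then $D_L$ can be chosen in $\GL_n(\cR_\Gamma)$.
The kernel of $\ov A$ has dimension $q$, so \eqref{short} gives $\kappa_{q+1}(D_L)\geq L>\tau^2$ if $q<n$.
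Thus $\tau^2$ appears at most $q$ times among the indices of $D_L$.
We conclude with Theorem \ref{thm indices} (iii) and (iv).
\qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor one sided}]
By \cite{Rus78} and \cite{HO22}, we have $T_{m+1}\leq\Tinf<+\infty$.
We can take $A=\begin{pmatrix}-Q&\Id_p\end{pmatrix}$.
The right inverse $\left(\begin{smallmatrix}0\\ \Id_p\end{smallmatrix}\right)$ shows that $\tau^1\leq\hi Z=T_{m+1}$.
Hence $\Tinf=\max\ens{T_{m+1},\theta}$.

The solutions to $Av=0$ are the vectors $v=\left(\begin{smallmatrix}\Id_m\\ Q\end{smallmatrix}\right)w$.
Given $\ov w=s\in\cR^m$, the smallest value of $\hi(Zv)$ is $\hi(Ps)$, and $\lo(U\ov v)=\min_j(\lo s_j-T_j)$.
Comparing \eqref{pulses} with Definition \ref{def indices}, we get $\theta=\kappa_m(D)$.
The remaining assertions follow from Theorem \ref{thm indices} (ii) and Theorem \ref{main thm}.
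\end{proof}

\section{Examples}\label{sect examples}

In both examples the speeds are constant, $Q=0$, and the only nonzero entries of $M$ are step functions $M_{m+i,j}$ with $j\leq m$.
Integrating along the characteristics, we find $y_+(\cdot,1)=Hy_-(\cdot,0)$, where
\begin{equation}\label{H}
H_{ij}(t)=\frac{T_{m+i}}{T_{m+i}+T_j}\,M_{m+i,j}\left(\frac{T_{m+i}-t}{T_{m+i}+T_j}\right)\quad\text{for }-T_j<t<T_{m+i},
\end{equation}
and $H_{ij}=0$ elsewhere.
The matrix $\partial H$ has entries in $\cR$.
So the minimum in \eqref{reduced} is attained at $v=s$, and
$$
\hi(Ps)=\max\ens{\hi s,\ \hi(\partial Hs)}.
$$
Thus $\kappa_m(D)$ is the infimum of the times $T$ for which $m$ independent vectors $s\in\cR^m$ satisfy
\begin{equation}\label{admissible}
\hi s\leq0,\qquad\hi(\partial Hs)\leq0,\qquad\lo s_j\geq T_j-T\quad(1\leq j\leq m).
\end{equation}
Given positive numbers $b_j$, we write $g_j=\delta-\delta_{-b_j}$.

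\subsection{A greatest common divisor}

In Example \ref{ex gcd}, set $b_j=a(T_j+T_3)$ and $\gamma_0=\gcd(b_1,b_2)$.
After multiplying $s_1$ and $s_2$ by nonzero constants, we have $\partial Hs=\delta_{T_3}(g_1s_1+g_2s_2)$.
The announced time is $T^*=T_1+T_3-b_1+\gamma_0$, and the assumptions give
$$
T_1+b_2\leq T_2+b_1\leq T^*,\qquad T_3\leq T^*.
$$
By Corollary \ref{cor one sided}, we have to show that $\kappa_2(D)=T^*$.

Among two independent vectors satisfying \eqref{admissible}, one has $f=g_1s_1+g_2s_2\neq0$.
This element is supported in $[T_1-b_1-T,-T_3]$.
If $\gamma_0>0$, it is a multiple of $\delta-\delta_{-\gamma_0}$.
In all cases $\hi f-\lo f\geq\gamma_0$, and so $T\geq T^*$.

Conversely, the vector $(g_2,-g_1)$ satisfies \eqref{admissible} with $T=T^*$.
Let $\gamma$ be a positive element of $b_1\Z+b_2\Z$.
Then $f=\delta_{-T_3}(\delta-\delta_{-\gamma})$ can be written as $g_1s_1+g_2s_2$ with $s\in\cR^2$.
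Adding a multiple of $(g_2,-g_1)$ to $s$, we can assume that $s_2$ is supported in $[-b_1,0]$.
The identity $g_1s_1=f-g_2s_2$ then shows that $s_1$ is supported in $[-\max\ens{T_3+\gamma-b_1,b_2},0]$.
So $s$ satisfies \eqref{admissible} with $T=T^*+\gamma-\gamma_0$.
It is independent of $(g_2,-g_1)$, because $f\neq0$.
Taking the infimum over $\gamma$ gives $\kappa_2(D)\leq T^*$.

\subsection{A minimal time outside the group of travel times}

We now construct Example \ref{ex frac}.
The recursion used below is the subtractive algorithm behind the theorem of Fine and Wilf \cite{FW65} and its extension to three periods \cite{CMR99}.

\begin{enumerate}
\item
Let $\rho\in(1/2,2/3)$ solve $\rho+\cdots+\rho^m=1$, and set $b_j=1+\rho+\cdots+\rho^{m-j}$ for $1\leq j\leq m$.
Call a nonzero $\xi\in\cR^{1\times m}$ a \emph{relation} if $\sum_j\xi_jg_j=0$.
Its \emph{width} is $\max_j\hi(\xi_jg_j)-\min_j\lo(\xi_jg_j)$.
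Let $e(b)$ be the infimum of the widths of the relations.
It is finite, symmetric in the $b_j$ and homogeneous of degree one.

A relation amounts to a nonzero family $\xi_1,\ldots,\xi_{m-1}$ such that $g_m$ divides $\sum_{j<m}\xi_jg_j$.
Its width is
$$
\max_{j<m}\hi\xi_j-\min_{j<m}(\lo\xi_j-b_j).
$$
Replacing $b_j$ by $b_j-b_m$ for $j<m$ does not change $g_j$ modulo $g_m$, and it lowers this width by $b_m=1$.
The new numbers are $(\rho b_2,\ldots,\rho b_m,\rho b_1)$.
Hence $e(b)=1+\rho e(b)$, that is,
$$
e(b)=\frac1{1-\rho}=\frac1{m-1}\sum_{i=0}^{m-1}(m-i)\rho^i<3.
$$
The number $\rho$ has degree $m$ over $\mathbb Q$ (see \cite{Bra51}), so $1,\rho,\ldots,\rho^{m-1}$ is a basis of $\Z[\rho]$.
The coefficient of $\rho^{m-1}$ shows that $ke(b)\notin\Z[\rho]$ for $1\leq k<m-1$.

\item
Fix a transcendental number $c>m+2$.
Choose the speeds so that $T_j=c-b_j$ for $j\leq m$ and $T_{m+i}=m+3-i$ for $i\leq m-1$.
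By \eqref{H}, we can choose $M$ so that the only nonzero entries of $H$ are
$$
H_{i,1}=\one_{(3-b_{i+1},3)},\qquad H_{i,i+1}=-\one_{(3-b_1,3)}.
$$
Then
$$
\hi(Ps)=\max\ens{\hi s,\ 3+\max_{j\geq2}\hi(g_1s_j-g_js_1)}.
$$
Put $\xi=\eta P$ in the formula of Corollary \ref{cor one sided}, and note that $\lo\xi_j+T_j=c+\lo(\xi_jg_j)$.
We see that $\kappa_m(D)$ is the supremum of $c+\min_j\lo(\xi_jg_j)$ over the nonzero rows $\xi\in\cR^{1\times m}$ such that
\begin{equation}\label{dual cond}
\hi(\xi s)\leq\hi(Ps)\quad\text{for all } s\in\cR^m.
\end{equation}
Testing \eqref{dual cond} on the canonical vectors and on $(g_1,\ldots,g_m)$ gives $\hi\xi\leq3$ and $\hi\sum_j\xi_jg_j\leq0$.
So a row that is not a relation contributes at most $c$, and a relation contributes at most $c+3-e(b)$.

Conversely, every relation with $\hi\xi=3$ satisfies \eqref{dual cond}, because
$$
g_1\xi s=\sum_{j\geq2}\xi_j(g_1s_j-g_js_1).
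$$
Since $c>T_{m+1}$, we obtain
$$
\Tinf=c+3-\frac1{1-\rho}.
$$

\item
The jumps of $M$ are located at points $x=(T_{m+i}-t)/(T_{m+i}+c-b_j)$ with $t\in\Z[\rho]$.
The group $\Gamma$ is generated by the numbers $T_l$ and $xT_l$, $1\leq l\leq n$.
Each of them is a rational function of $c$ whose Laurent expansion at infinity has its coefficients in $\Z[\rho]$.
Since $c$ is transcendental, $k\Tinf\in\Gamma$ forces $ke(b)\in\Z[\rho]$.
By the first step, this fails for $1\leq k<m-1$.
\end{enumerate}

{\small
\begin{thebibliography}{CFMS23b}

\bibitem[BC16]{BC16}
G. Bastin and J.-M. Coron, \emph{Stability and boundary stabilization of 1-D hyperbolic systems}, Birkh\"auser, 2016.

\bibitem[BKS02]{BKS02}
A. B\"ottcher, Yu. I. Karlovich and I. M. Spitkovsky, \emph{Convolution operators and factorization of almost periodic matrix functions}, Birkh\"auser, 2002.

\bibitem[Bra51]{Bra51}
A. Brauer, On algebraic equations with all but one root in the interior of the unit circle, \emph{Math. Nachr.} 4 (1951), 250--257.

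\bibitem[CMR99]{CMR99}
M. G. Castelli, F. Mignosi and A. Restivo, Fine and Wilf's theorem for three periods and a generalization of Sturmian words, \emph{Theoret. Comput. Sci.} 218 (1999), 83--94.

\bibitem[CFMS23a]{CFMS23a}
Y. Chitour, S. Fueyo, G. Mazanti and M. Sigalotti, Hautus--Yamamoto criteria for approximate and exact controllability of linear difference delay equations, arXiv:2210.13590.

\bibitem[CFMS23b]{CFMS23b}
Y. Chitour, S. Fueyo, G. Mazanti and M. Sigalotti, Approximate and exact controllability criteria for linear one-dimensional hyperbolic systems, arXiv:2310.04088.

\bibitem[CHOS21]{CHOS21}
J.-M. Coron, L. Hu, G. Olive and P. Shang, Boundary stabilization in finite time of one-dimensional linear hyperbolic balance laws with coefficients depending on time and space, \emph{J. Differential Equations} 271 (2021), 1109--1170.

\bibitem[CN19]{CN19}
J.-M. Coron and H.-M. Nguyen, Optimal time for the controllability of linear hyperbolic systems in one-dimensional space, \emph{SIAM J. Control Optim.} 57 (2019), 1127--1156.

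\bibitem[CN21]{CN21}
J.-M. Coron and H.-M. Nguyen, Null-controllability of linear hyperbolic systems in one dimensional space, \emph{Systems Control Lett.} 148 (2021), 104851.

\bibitem[Dou66]{Dou66}
R. G. Douglas, On majorization, factorization, and range inclusion of operators on Hilbert space, \emph{Proc. Amer. Math. Soc.} 17 (1966), 413--415.

\bibitem[DO18]{DO18}
M. Duprez and G. Olive, Compact perturbations of controlled systems, \emph{Math. Control Relat. Fields} 8 (2018), 397--410.

\bibitem[FW65]{FW65}
N. J. Fine and H. S. Wilf, Uniqueness theorems for periodic functions, \emph{Proc. Amer. Math. Soc.} 16 (1965), 109--114.

\bibitem[For75]{For75}
G. D. Forney, Minimal bases of rational vector spaces, with applications to multivariable linear systems, \emph{SIAM J. Control} 13 (1975), 493--520.

\bibitem[HN75]{HN75}
G. Harder and M. S. Narasimhan, On the cohomology groups of moduli spaces of vector bundles on curves, \emph{Math. Ann.} 212 (1975), 215--248.

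\bibitem[HM82]{HM82}
M. Hazewinkel and C. F. Martin, A short elementary proof of Grothendieck's theorem on algebraic vectorbundles over the projective line, \emph{J. Pure Appl. Algebra} 25 (1982), 207--211.

\bibitem[HO21a]{HO21a}
L. Hu and G. Olive, Minimal time for the exact controllability of one-dimensional first-order linear hyperbolic systems by one-sided boundary controls, \emph{J. Math. Pures Appl.} 148 (2021), 24--74.

\bibitem[HO21b]{HO21b}
L. Hu and G. Olive, Null controllability and finite-time stabilization in minimal time of one-dimensional first-order $2\times2$ linear hyperbolic systems, \emph{ESAIM Control Optim. Calc. Var.} 27 (2021), Paper No. 96.

\bibitem[HO22]{HO22}
L. Hu and G. Olive, Equivalent one-dimensional first-order linear hyperbolic systems and range of the minimal null control time with respect to the internal coupling matrix, \emph{J. Differential Equations} 336 (2022), 654--707.

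\bibitem[HO25]{HO25}
L. Hu and G. Olive, A method to determine the minimal null control time of 1D linear hyperbolic balance laws, arXiv:2503.13186.

\bibitem[HO26a]{HO26a}
L. Hu and G. Olive, Minimal null control time of some 1D linear hyperbolic balance laws with constant coefficients and properties of related kernel equations, arXiv:2609.11118.

\bibitem[HO26b]{HO26b}
L. Hu and G. Olive, Control of 1D first-order linear hyperbolic systems: a brief survey, arXiv:2610.00139.

\bibitem[HOX26]{HOX26}
L. Hu, G. Olive and Z. Xin, Minimal control time of some 1D first-order linear hyperbolic systems with row rank deficient boundary coupling matrix, arXiv:2610.00140.

\bibitem[Lud60]{Lud60}
D. Ludwig, Exact and asymptotic solutions of the Cauchy problem, \emph{Comm. Pure Appl. Math.} 13 (1960), 473--508.

\bibitem[RT96]{RT96}
D. Roy and J. L. Thunder, An absolute Siegel's lemma, \emph{J. Reine Angew. Math.} 476 (1996), 1--26.

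\bibitem[Rus78]{Rus78}
D. L. Russell, Controllability and stabilizability theory for linear partial differential equations: recent progress and open questions, \emph{SIAM Rev.} 20 (1978), 639--739.

\bibitem[Sil69]{Sil69}
L. M. Silverman, Inversion of multivariable linear systems, \emph{IEEE Trans. Automat. Control} 14 (1969), 270--276.

\bibitem[Wec82]{Wec82}
N. Weck, A remark on controllability for symmetric hyperbolic systems in one space dimension, \emph{SIAM J. Control Optim.} 20 (1982), 1--8.

\bibitem[Wil91]{Wil91}
J. C. Willems, Paradigms and puzzles in the theory of dynamical systems, \emph{IEEE Trans. Automat. Control} 36 (1991), 259--294.

\end{thebibliography}
}

\end{document}
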